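# THE VAPNIK–ČERVONENKIS DIMENSION OF AMBIGUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the probabilities of a Vapnik–Červonenkis (VC) class of events leaves a decision maker with a set of priors. We determine which sets arise in this way and how much data they take. In the limit, a single class of dimension two yields every closed convex set of distributions on every compact metric space of consequences, and no class of dimension one does. With $k$ consequences, the dimension needed to reach every set at the rate $1/\sqrt n$ is of order $\log k$, although dimension one suffices for any single distribution. With monetary consequences, every set can be reached at the rate $1/\log n$, and for a generic set no VC class improves on a power of this rate.

*Key words and phrases.* Multiple priors, descriptive completeness, VC classes, finitely additive probabilities, rates of convergence, nonnegative factorization.

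## 1. Introduction

A multiple prior model of choice has a measurable space of states, $(X,\mathcal X)$, a compact metric space of consequences, $\mathbb W$, and a subset $\Pi$ of $\Delta^{fa}(X)$, the finitely additive probabilities on $\mathcal X$. An **act** is a measurable $f:X\to\mathbb W$. It is judged by the set $f(\Pi)$ of distributions that it induces, for example by the least expected utility over that set [10]. The model does not say where $\Pi$ comes from.

**Learned sets of priors.** Al-Najjar [1] proposed that it comes from data. The decision maker learns the true probability $\mu$ on a VC class of events $\mathcal C$, and retains
$$\Pi(\mathcal C,\mu)=\{\nu\in\Delta^{fa}(X):\nu(C)=\mu(C)\text{ for all }C\in\mathcal C\}.$$
Stinchcombe [17] asked which choice problems this proposal can describe. The **descriptive range** of $\Pi$ is the family of sets $f(\Pi)$. The set $\Pi$ is **descriptively complete** if, for every $\mathbb W$, this family contains every non-empty closed convex set of distributions. He concluded that the range of $\Pi(\mathcal C,\mu)$ contains only averages of faces of the simplex, a negligible family once there are three consequences. He also argued that the difficulty of learning should be measured by rates of convergence.

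**A universality result.** The negligibility result [17, Corollary 1.2] is stated for countable classes. Its proof replaces $\mathcal C$ by the field that $\mathcal C$ generates, which can change $\Pi(\mathcal C,\mu)$. For VC classes themselves, we find the opposite.

For every full valued $\mu$, some class of dimension two is descriptively complete (Proposition C), while no class of dimension one is (Theorem 2). On an arbitrary state space, a set of priors is the marginal of a set learned from countably many events exactly when countably many linear inequalities define it. Dimension two again suffices (Theorem 1).

**A complexity result.** Our main result, Theorem 3, shows that finite samples behave very differently. Consider a decision maker who is to end up believing only that two balls are drawn with replacement from an urn with $m$ colors in unknown proportions. Whatever the state space and the act, a class of dimension $d$ approaches these beliefs no faster than $n^{-O(2^d/m)}$, where $n$ is the number of observations. For each fixed $d\ge2$, the order $1/m$ of the exponent is sharp.

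It follows that, with $k$ consequences, dimension of order $\log k$ is necessary and sufficient for reaching every set at the rate $1/\sqrt n$. With consequences in $[0,1]$, the sets that some VC class reaches at some polynomial rate form a meager family.

**1.1. Finite Samples.** For $\epsilon\ge0$, define
$$\Pi_\epsilon=\Pi_\epsilon(\mathcal C,\mu)=\{\nu\in\Delta^{fa}(X):|\nu(C)-\mu(C)|\le\epsilon\text{ for all }C\in\mathcal C\}.$$
As in [17, §2.1], an observation is a point of $\{0,1\}^{\mathcal C}$. If $\mathcal C$ is countable and has dimension $d\ge1$, the empirical frequencies $\mu_n$ have uniform error $O(\sqrt{d/n})$ in probability [18, Ch. 2].

The decision maker's confidence set is therefore $\Pi_\epsilon(\mathcal C,\mu_n)$, with $\epsilon$ of that order. When it contains $\mu$, it lies between $\Pi(\mathcal C,\mu)$ and $\Pi_{2\epsilon}(\mathcal C,\mu)$, so our upper bounds apply to it. Our lower bounds hold for every center, and apply directly.

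**1.2. Balance and Certificate Intuitions.** Checking that a coin is fair conditional on each of two covariates can certify that two variables have the same distribution, without revealing that distribution. For suitable variables, this certifies that a uniform random number is independent of a label whose distribution remains unknown. A quantile transformation then produces any closed convex set.

For the lower bound, linear programming duality supplies a certificate for each inequality satisfied by $f(\Pi_\epsilon)$. When the dimension is small, the states and events used by these certificates can be merged into few groups with a small average error. The result is a short nonnegative factorization, and Fourier analysis shows that the urn has none.

**1.3. Earlier Work.** Preferences based on partly known probabilities are studied by Zhang [21], Lehrer [14], and Gul and Pesendorfer [11]. Derr and Williamson [6] study the systems of events on which probabilities are known. Lim [15] studies sets of priors that are Aumann integrals over a known reduced form. Arbitrary closed convex sets can also be obtained from frequencies that fail to converge [9], whereas ours converge uniformly. We know of no earlier result relating the attainable sets, or their rates, to the VC dimension.

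The use of a label and an independent uniform variable to obtain descriptive completeness is due to Dumav and Stinchcombe [7]. De Loera and Onn [5] prove a finite universality theorem, encoding rational polytopes by the margins of three-way tables.

The passage from certificates to nonnegative factorizations is due to Yannakakis [20]. Squared inner products are a standard hard case, see Braun et al. [4] and Fawzi [8]. Their bounds concern exact factorizations of shifted matrices. We need a bound on average error, and prove one directly. That VC dimension permits compression under product distributions is an idea of Kremer, Nisan, and Ron [13].

**1.4. Outline.** Section 2 gives three constructions. Section 3 states the characterization and the lower bounds, whose proofs are in the appendix. Section 4 compares the conclusions with those of [1] and [17].

## 2. Three Examples of Learned Ambiguity

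**2.1. Conventions.** For a compact metric space $Z$, $\Delta(Z)$ denotes the Borel probabilities. For measurable $\varphi:X\to Z$ and $\nu\in\Delta^{fa}(X)$, define $\varphi(\nu)\in\Delta(Z)$ by $\int h\,d\varphi(\nu)=\int h\circ\varphi\,d\nu$ for continuous $h$. This probability is carried by the closure of $\varphi(X)$, and it agrees with $\nu\circ\varphi^{-1}$ on clopen sets. The map $\nu\mapsto\varphi(\nu)$ is affine and continuous on the weak* compact set $\Delta^{fa}(X)$. It is therefore onto when $\varphi(X)$ is dense.

We give $\Delta(\mathbb W)$ the Kantorovich metric. A finite $\mathbb W$ has the discrete metric, so that this is total variation distance. The non-empty closed convex subsets of $\Delta(\mathbb W)$ form a compact space $\mathcal K(\mathbb W)$ under the Hausdorff metric $H$.

The **dimension** of $\mathcal C$ is the largest size of a set on which $\mathcal C$ cuts out all subsets. A **model** is a list $(X,\mathcal X,\mathcal C,\mu,f)$. Its dimension is that of $\mathcal C$, and it **represents** $K$ if $f(\Pi(\mathcal C,\mu))=K$.

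A probability is **weightless** if $X$ is a countable union of null sets. Any model can be made weightless without changing its dimension or the sets $f(\Pi_\epsilon)$. To do so, replace $X$ by $X\times\mathbb N$, and $\mu$ by its product with a weightless probability on $\mathbb N$.

**2.2. Rational Polytopes.** Dimension one already gives a dense family of sets. It includes the comparison "$w$ is at least as likely as $w'$," which is not an average of faces when a third consequence is possible.

**Proposition A.** *If $\mathbb W$ is finite, every polytope in $\Delta(\mathbb W)$ with rational vertices is represented by a model of dimension at most one.*

*Proof.* Let the vertices $q_i$ have common denominator $N$. For each $i$ and each $\chi\in\{0,1\}$, take a block of states $(i,\chi,1),\dots,(i,\chi,N)$. Let $f$ take its values on the block in the proportions $q_i$. Let $F$ consist of the states $(i,1,1)$ and the states $(i,0,j)$ with $j\ge2$. Let $\mathcal C$ consist of $F$ and the sets
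$$F\,\triangle\,\{(i,\chi,1),(i,\chi,j)\},\qquad j\ge2.$$
Two states change membership together only if they form such a pair, and the second state of a pair never changes alone. So the dimension is at most one.

The states of each pair lie on opposite sides of $F$. Hence any $\nu$ equal to $\frac12$ on $\mathcal C$ is uniform on each block, and $f(\nu)$ lies in the polytope. Conversely, the uniform distribution on the two blocks of $i$ equals $\frac12$ on $\mathcal C$ and induces $q_i$. Take $\mu$ to be one of these distributions. □

**2.3. Balance Tests and the Rate $1/\sqrt n$.** Fix an event $F$ and bounded measurable functions $Y,Y'$. Let $Y_1$ equal $Y$ off $F$ and $Y'$ on $F$. Let $Y_2$ equal $Y'$ off $F$ and $Y$ on $F$. The associated **balance class** is
$$\mathcal B(Y,Y')=\{F\,\triangle\,\{Y_i\le t\}:i=1,2,\ t\in\mathbb Q\}.$$
If $F$ is the event that a coin lands heads, each member is the event that a threshold forecast of the coin is correct.

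**Lemma 1.**

1. *If a union of $r$ balance classes with a common $F$ has dimension $d\ge1$, then $2^d\le2r(d-1)+2$. In particular, one balance class has dimension at most two.*
2. *If $\nu$ is within $\epsilon$ of $\frac12$ on $\mathcal B(Y,Y')$, then $|\nu(Y\le t)-\nu(Y'\le t)|\le4\epsilon$ for all rational $t$.*
3. *If $\nu(F)=\frac12$, $F$ is independent of $(Y,Y')$, and $\nu(Y\le t)=\nu(Y'\le t)$ for all rational $t$, then $\nu=\frac12$ on $\mathcal B(Y,Y')$.*

*Proof.* On $d$ points, each of the $2r$ threshold families has at most $d-1$ traces besides those of $F$ and $F^c$. This gives the first claim. The others follow from $F\in\mathcal B(Y,Y')$ and
$$\nu(F\triangle T)=\nu(F)+\nu(T\setminus F)-\nu(T\cap F).$$
For the second claim, this identity gives $|\nu(T\setminus F)-\nu(T\cap F)|\le2\epsilon$ for $T=\{Y_1\le t\}$ and for $T=\{Y_2\le t\}$. Adding the two bounds gives $4\epsilon$. □

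**Proposition B.** *Let $\mathbb W$ have $k$ elements and let $K\in\mathcal K(\mathbb W)$. Then $K$ is represented by a model whose dimension satisfies $2^d\le2kd$ and for which*
$$H(f(\Pi_\epsilon),K)\le6k\epsilon\quad\text{for all }\epsilon.$$
*It is also represented by a model with $2^d\le2^{k+1}d$ and $H(f(\Pi_\epsilon),K)\le12\epsilon$.*

*Proof.* Let $\mathcal A$ be a family of subsets of $\mathbb W$. Take $X=\mathbb W\times K\times[0,1]^{\mathcal A}\times\{0,1\}$, with points $(w,q,z,\chi)$. Put $f=w$, $F=\{\chi=1\}$, and
$$Y_A=z_A,\qquad Y'_A=z_A+1_A(w)-q(A),\qquad\mathcal C=\bigcup_{A\in\mathcal A}\mathcal B(Y_A,Y'_A).$$

For $q\in K$, define $\nu_q$ as follows. Fix the second coordinate at $q$, draw $w$ from $q$, and toss an independent fair coin $\chi$. Given $w$, draw each $z_A$ uniformly from $[0,q(A)]$ if $w\in A$, and from $[q(A),1]$ otherwise. Then $Y_A$ is uniform on $[0,1]$, and $Y_A'$ is its rotation by $-q(A)$ modulo one. (This is a familiar way to write a mean zero variable as a difference of identically distributed ones; see [19].) By Lemma 1, $\nu_q=\frac12$ on $\mathcal C$. Taking $\mu$ to be any $\nu_q$ gives $K\subset f(\Pi)$.

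Now let $\nu\in\Pi_\epsilon$. Both $Y_A$ and $Y_A'$ lie in $[-1,2]$, so Lemma 1 puts their means within $12\epsilon$ of each other. That is, $|f(\nu)(A)-\bar q(A)|\le12\epsilon$ for $A\in\mathcal A$, where $\bar q=\int q\,d\nu\in K$. Take $\mathcal A$ to be the singletons for the first claim, and all subsets for the second. □

The second model reaches accuracy $\delta$ with $O(k/\delta^2)$ observations, the order needed to estimate a single unknown distribution on $k$ points.

**2.4. One Class for All Problems.** Let $\mathbb D=\{0,1\}^{\mathbb N}$, let $\lambda$ be fair coin tossing, and write $\bar u=\sum_i2^{-i}u_i$. Let $\sigma:\mathbb D\to\mathbb D$ add one to the first digit and carry to the right. This homeomorphism cyclically permutes the cylinders of each length.

Let $\mathbb W\subset[0,1]$ be compact and let $a\mapsto q_a$ be continuous from $\mathbb D$ to $\Delta(\mathbb W)$. Define
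$$Q(a,u)=\min\{w\in\mathbb W:q_a([0,w])\ge\bar u\},$$
$$\Gamma=\{(w,a,u):q_a([0,w))\le\bar u\le q_a([0,w])\}.$$
The set $\Gamma$ is closed by the portmanteau theorem, and it contains every $(Q(a,u),a,u)$.

**Lemma 2.** *Suppose a Borel probability is carried by $\Gamma$, and gives $(a,u)$ and $(a,\sigma u)$ the same distribution. Then $w$ has distribution $\int q_a\,d\pi(a)$, where $\pi$ is the distribution of $a$.*

*Proof.* For each Borel $B\subset\mathbb D$, the sets $B\times I$, with $I$ a cylinder of a given length, have equal mass. So $(a,u)$ has distribution $\pi\otimes\lambda$. If $(w,a,u)$ and $(w',a,u)$ belong to $\Gamma$ and $w<w'$, then $\bar u=q_a([0,t])$ for a rational $t\in(w,w')$. This is a null event. Hence $w=Q(a,u)$ almost surely, and $Q(a,\cdot)$ has distribution $q_a$ under $\lambda$. □

A probability is **full valued** if every event has subevents of every smaller probability. Examples are Lebesgue measure and the weightless density measures on the integers.

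**Proposition C.** *For every full valued $\mu$, there is a countable class $\mathcal C$ of dimension at most two for which $\Pi(\mathcal C,\mu)$ is descriptively complete.*

*Proof.* Repeatedly halving events gives a measurable map
$$\varphi=(a,u,\chi):X\to\mathbb D\times\mathbb D\times\{0,1\}$$
whose digits are independent and fair under $\mu$. Its range is dense. Let $\iota$ be a continuous injection of $\mathbb D\times\mathbb D$ into the irrationals that is increasing in the lexicographic order of $(a_1,u_1,a_2,u_2,\dots)$. A suitable translate of the Cantor set provides one. Put $F=\{\chi=1\}$ and
$$\mathcal C=\mathcal B\big(\iota(a,u),\iota(a,\sigma u)\big).$$
The members of $\mathcal C$ are preimages of clopen sets, and $\mu=\frac12$ on $\mathcal C$.

By Lemma 1, every $\nu\in\Pi$ gives $(a,u)$ and $(a,\sigma u)$ the same distribution. Conversely, for any $\pi\in\Delta(\mathbb D)$, the product of $\pi$, $\lambda$, and a fair coin equals $\varphi(\nu)$ for some $\nu$, and this $\nu$ belongs to $\Pi$.

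Suppose first that $\mathbb W\subset[0,1]$. Choose a continuous $a\mapsto q_a$ whose range has closed convex hull $K$. This is possible because $K$ is itself a continuous image of $\mathbb D$. Put $f=Q(a,u)$. The distribution of $(f,a,u)$ is always carried by $\Gamma$, so Lemma 2 gives
$$f(\Pi)=\Big\{\int q_a\,d\pi(a):\pi\in\Delta(\mathbb D)\Big\}=K.$$
For general $\mathbb W$, take a continuous surjection from the Cantor set onto $\mathbb W$. Represent the set of distributions that it maps into $K$, and compose. □

**Corollary C.1.** *In Proposition C, the act representing $K$ can be chosen so that $H(f(\Pi_\epsilon),K)$ is*

1. *$O(\epsilon^{1/(3s+1)})$, if $\mathbb W$ is finite and $K$ is the convex hull of a Lipschitz image of $[0,1]^s$, $s\ge1$;*
2. *$O(1/\log(1/\epsilon))$, uniformly in $K$, if $\mathbb W=[0,1]$.*

The proof is in the appendix. Single distributions have much better rates at dimension one. Taking $X=\mathbb W$, the singletons give error at most $k\epsilon/2$ on $k$ points, and the initial intervals give error at most $\epsilon$ on $[0,1]$. We will see that this gap between risk and ambiguity is unavoidable.

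## 3. Learned Ambiguity in General

**3.1. The Sets That Can Be Learned.** Let $(S,\mathcal S)$ be any measurable space of payoff relevant states. We add one payoff irrelevant integer, so that $X=S\times\mathbb N$ with the product $\sigma$-field.

**Theorem 1.** *For a non-empty $P\subset\Delta^{fa}(S)$, the following are equivalent.*

1. *$P$ is the set of $S$-marginals of $\Pi(\mathcal C,\mu)$ for some countable $\mathcal C$ and some $\mu$.*
2. *$P=\{p:\int g_j\,dp\ge0\text{ for all }j\}$ for some sequence of bounded measurable functions $g_j$.*
3. *There is a countable $\mathcal C$ of dimension at most two such that each $p\in P$ is the marginal of a weightless $\mu$ for which $P$ is the set of $S$-marginals of $\Pi(\mathcal C,\mu)$.*

The second condition says that $P$ is a closed convex $G_\delta$ set. Indeed, the complement of such a set is $\sigma$-compact, so it is covered by countably many open half-spaces disjoint from $P$. When $S$ is finite, every set of priors in [10] qualifies. In general, the countability obstruction emphasized in [17] is the only obstruction.

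**3.2. Dimension One.**

**Theorem 2.** *If $\mathbb W$ is finite and $K$ is represented by a model of dimension at most one, then the linear span of $K-K$ has a basis of integer vectors.*

The class need not be countable here. With three consequences, the segment $\{q:q(1)=\sqrt2\,q(2)\}$ fails the condition. Thus "two" cannot be lowered in Proposition C or Theorem 1.

**3.3. The Cost of Low Dimension.** Define
$$\operatorname{err}_d(\epsilon,K)=\inf H\big(f(\Pi_\epsilon(\mathcal C,\mu)),K\big),$$
where the infimum is over all models of dimension at most $d$. The model may depend on $\epsilon$, and it need not represent $K$.

Two draws with replacement from an unknown urn with $m$ colors give the set
$$U_m=\operatorname{conv}\{\theta\otimes\theta:\theta\in\Delta(\{1,\dots,m\})\}$$
of distributions on $m^2$ consequences.

**Theorem 3.** *There is an absolute constant $c>0$ such that, whenever $m\ge150\cdot2^d$ and $0<\epsilon\le1$,*
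$$\operatorname{err}_d(\epsilon,U_m)\ \ge\ c\,m^{-18}\,\epsilon^{150\cdot2^d/m}.$$

Corollary C.1 gives $\operatorname{err}_2(\epsilon,U_m)=O(\epsilon^{1/(3m-2)})$. So for each fixed $d\ge2$, the best exponent is of order $1/m$.

With $\epsilon\ge n^{-1/2}$, the theorem says that accuracy $c\,m^{-19}$ requires $n\ge m^{m/(75\cdot2^d)}$. By Proposition B, polynomially many observations suffice once $d$ is about $2\log_2m$.

The proof combines two lemmas. The first turns a good model into a short factorization. Write $v\cdot q=\sum_wv(w)q(w)$.

**Lemma 3 (Compression).** *Let $|\mathbb W|=k$ and $\epsilon,\delta\in(0,1]$. Suppose a model of dimension at most $d$ has $H(f(\Pi_\epsilon),K)<\delta$. Let $q\in K$ and $v\in[-1,1]^{\mathbb W}$ be independent random vectors with finitely many values, where each value of $v$ satisfies $v\cdot q'\ge0$ for all $q'\in K$. Then there are $\alpha_i(q)\in[0,1]$ and $\beta_i(v)\in[0,6/\epsilon]$, $i=1,\dots,R$, with*
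$$\mathbb E\Big|v\cdot q-\sum_i\alpha_i(q)\beta_i(v)\Big|\le7\delta,\qquad\frac{6R}{\epsilon}\le(k+2)\Big(\frac{45}{\epsilon\delta}\Big)^{2^{d+1}}.$$

**Lemma 4 (Squares).** *Let $b\ge10$ be an integer and $J=2b+2$. Let $x,y$ be uniform on $[0,1]^{2b}$ and $z$ uniform on $[-1,2b+1]$, all independent, and put $L=x\cdot y-z$. Let $\alpha_i(x)\in[0,1]$ and $\beta_i(y,z)\in[0,B]$, $i=1,\dots,R$, be measurable, with $B\ge1$. If $\eta>0$ and $\mathbb E|L^2-\sum_i\alpha_i\beta_i|\le\eta$, then*
$$\eta\ge160^{-3}J^{-7}(RB)^{-18/b}.$$

**3.4. Implications for Multiple Prior Models.** Let $d(k)$ be the least $d$ such that $\operatorname{err}_d(\epsilon,K)=O(\epsilon)$ for every non-empty closed convex set $K$ of distributions on $k$ consequences.

**Corollary 3.1.** *As $k\to\infty$,*
$$\tfrac12\log_2k-9\ \le\ d(k)\ \le\ \log_2k+\log_2\log_2k+O(1).$$

Slow convergence is also typical in the sense of Baire category.

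**Corollary 3.2.** *The following families are meager in $\mathcal K(\mathbb W)$.*

1. *For $|\mathbb W|=k$ and $150\cdot2^d<\lfloor\sqrt{k-1}\rfloor$, the $K$ with $\operatorname{err}_d(\epsilon,K)=O(\epsilon)$.*
2. *For $\mathbb W=[0,1]$, the $K$ with $\operatorname{err}_d(\epsilon,K)=O((\log(1/\epsilon))^{-21})$ for some finite $d$.*

## 4. Summary and Complements

**4.1. Comparison and Evaluation.** Al-Najjar's proposal can describe every problem of choice between closed convex sets of distributions. The negligibility found in [17] comes from closing the class under intersections. It returns, in the sense of category, when the beliefs must be reached quickly. Measured by rates, as Stinchcombe recommended, the difficulty of arriving at ambiguous beliefs depends on the VC dimension, and it is the same with or without weightless probabilities.

**4.2. Other Rules of Inference.** A decision maker who records all events in every draw can enlarge $\mathcal C$, and so change the model. Suppose instead that each draw can be checked against only one event of $\mathcal C$, chosen adaptively. Then $\Pi(\mathcal C,\mu)$ is exactly the set of probabilities observationally equivalent to $\mu$.

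In this setting, Theorem 3 constrains every rule of inference. Coupling the answers one at a time shows that $n$ observations from $\mu$ and from $\nu\in\Pi_\epsilon$ differ by at most $n\epsilon$ in total variation. Take $\epsilon=1/(10n)$, and a model of dimension $d$ representing $U_m$ with $m\ge150\cdot2^d$. Then some $\nu$ has $f(\nu)$ at distance at least $c\,m^{-18}(10n)^{-150\cdot2^d/m}$ from $U_m$, although no test distinguishes it from $\mu$ with advantage above $1/10$.

**4.3. What Remains Open.** Corollary 3.1 determines $d(k)$ up to an asymptotic factor of two. For monetary consequences, we have only confined the power of the logarithm between $1$ and $21$.

## Appendix A. Proofs

**Proof of Corollary C.1.** Place $\mathbb W$ in $[0,1]$. For finite $\mathbb W$, this changes distances by bounded factors. Suppose that $q_a$ and $q_{a'}$ are within Lévy distance $r_\ell$ whenever $a$ and $a'$ share their first $\ell$ digits.

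Let $\nu\in\Pi_\epsilon$, and let $B,I$ be cylinders of length $\ell$. We identify subsets of $\mathbb D\times\mathbb D$ with their preimages in $X$. The set $B\times I$ is the preimage under $\iota$ of an interval with rational endpoints. Lemma 1 therefore gives $|\nu(B\times I)-\nu(B\times\sigma^{-1}I)|\le8\epsilon$. Going around the cycle of cylinders and summing,
$$\sum_{B,I}|\nu(B\times I)-2^{-\ell}\nu(B\times\mathbb D)|\le8^{\ell+1}\epsilon.$$

Pick $a_B\in B$, and let $G$ be the distribution function of $\sum_B\nu(B\times\mathbb D)q_{a_B}\in K$. For $t\ge\min\mathbb W$, we have $f\le t$ exactly when $\bar u\le q_a([0,t])$. Hence, with $\eta=r_\ell+2^{-\ell}+8^{\ell+1}\epsilon$,
$$G(t-r_\ell)-\eta\le\nu(f\le t)\le G(t+r_\ell)+\eta.$$
The middle term is the distribution function of $f(\nu)$ outside a countable set. Integrating over $[0,1]$ shows that $f(\nu)$ is within $3\eta$ of $K$.

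For the first claim, distribute the digits of $a$ cyclically among the $s$ coordinates of the cube. Then $r_\ell=O(2^{-\ell/s})$. Choose $\ell$ with $2^{-\ell/s}$ of order $\epsilon^{1/(3s+1)}$.

For the second, round locations and cumulative probabilities to multiples of $2^{-i-1}$. This shows that $K$ has a Lévy $2^{-i}$-net with at most $2^{2^{i+2}}$ points. Let the $i$th block of $a$, of length $2^{i+2}$, name a point of that net. Starting anywhere in $K$, move to the named point if it is within $3\cdot2^{-i}$ of the current one, and otherwise stay. Let $q_a$ be the limit. This map is continuous and onto $K$, and $r_\ell=O(1/\ell)$. Choose $8^\ell$ of order $\epsilon^{-1/2}$. □

**Proof of Theorem 1.** Clearly (3) implies (1).

*(1) implies (2).* For each rational linear combination $\phi$ of indicators of members of $\mathcal C$, put
$$g_\phi(s)=\max_n\phi(s,n)-\int\phi\,d\mu.$$
These are countably many bounded measurable functions, and every $p\in P$ has $\int g_\phi\,dp\ge0$.

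Conversely, suppose $p$ satisfies these inequalities. By continuity, it satisfies them for real combinations. For every bounded measurable $g$ on $S$,
$$\int g\,dp+\int\phi\,d\mu\le\int(g+\max_n\phi)\,dp\le\sup_X(g+\phi).$$
So the left side is a well-defined linear functional of $g+\phi$, dominated by the supremum. A Hahn–Banach extension is an element of $\Pi(\mathcal C,\mu)$ with marginal $p$.

*(2) implies (3).* Let $\mathbb W$ be the Cantor set. Store the binary digits of the rescaled $g_j$ in disjoint sets of its coordinates. This gives a measurable $G:S\to\mathbb W$ and continuous $h_j$ with $g_j=h_j\circ G$. Put $K=\{q:\int h_j\,dq\ge0\text{ for all }j\}$, so that $P=\{p:G(p)\in K\}$. Let $a\mapsto q_a$ map $\mathbb D$ continuously onto $K$, and form $Q$ and $\Gamma$ as in §2.4.

Let $z_n=(a_n,u_n,\chi_n)$ be a sequence in $Z=\mathbb D\times\mathbb D\times\{0,1\}$ with every tail dense. Put $\varphi(s,n)=(G(s),z_n)$. Metrize $\mathbb W\times\mathbb D\times\mathbb D$ with distances in $V=\{0,1,\frac12,\frac14,\dots\}$, and let $\rho$ be the distance to $\Gamma$. Let $\iota$ be a continuous injection of $\mathbb D\times\mathbb D\times V$ into the irrationals. With $F=\{\chi=1\}$, let $\mathcal C$ be the preimage under $\varphi$ of the class of clopen sets
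$$\mathcal B\big(\iota(a,u,0),\ \iota(a,\sigma u,\rho(w,a,u))\big).$$

Suppose $\nu=\frac12$ on $\mathcal C$. Under $\varphi(\nu)$, the triples $(a,u,0)$ and $(a,\sigma u,\rho)$ have the same distribution. Thus $\rho=0$ almost surely, and Lemma 2 shows that the marginal of $\nu$ belongs to $P$.

Conversely, let $p\in P$, and choose $a$ with $q_a=G(p)$. Let $M$ be the distribution of $(Q(a,u),a,u,\chi)$ when $u$ and $\chi$ are independent and fair. For bounded measurable $g$ on $S$ and continuous $h$ on $\mathbb W\times Z$,
$$\int g\,dp+\int h\,dM\le\sup_s\big[g(s)+\max_zh(G(s),z)\big]=\limsup_n\sup_s\big[g(s)+h(\varphi(s,n))\big].$$
So the left side is a well-defined linear functional of $g+h\circ\varphi$, dominated by the sublinear functional $\limsup_n\sup_s$. A Hahn–Banach extension is a probability $\mu$ with marginal $p$, with $\varphi(\mu)=M$, and with $\mu(S\times\{n\})=0$ for all $n$. By Lemma 1, $\mu=\frac12$ on $\mathcal C$. This proves (3). □

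**Proof of Theorem 2.** If $\mathcal C$ is empty, $K$ is a face of the simplex. Otherwise fix $F\in\mathcal C$ and $\nu_0,\nu_1\in\Pi$, and put $\zeta=\nu_1-\nu_0$ and $\bar\nu=\nu_0+\nu_1$.

Let $\mathcal N$ be the space of finitely additive signed measures that are constant on $\mathcal C$ and bounded in absolute value by a multiple of $\bar\nu$. Let $V(\xi)$ list the $\xi$-masses of the sets $\{f=w\}\cap F$, and then those of the sets $\{f=w\}\setminus F$. Let $\mathcal L$ be the span of the integer vectors in $V(\mathcal N)$.

It suffices to prove that $V(\zeta)\in\mathcal L$. To see this, consider the vectors in $\mathcal L$ whose two halves each sum to zero. They include $V(\zeta)$, and they form a space with an integer basis. Each of them is $V(\xi)$ for some $\xi\in\mathcal N$ vanishing on $X$ and on $\mathcal C$, so $\frac12\bar\nu+t\xi\in\Pi$ for small $t$. Adding the two halves of the basis vectors gives integer vectors in the span of $K-K$, and their span contains $f(\nu_1)-f(\nu_0)$.

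*Step 1: finite subclasses.* Let $\mathcal D\subset\mathcal C$ be finite and contain $F$. The **type** of a state $\omega$ is $\{C\in\mathcal D:\omega\in C\triangle F\}$. Any two types are disjoint or nested, since otherwise $\mathcal D$ would shatter two states. (This is the known tree structure of dimension one [3].) Let $E_T$ be the set of states of type $T$. Write $\xi^*(E)=\xi(E\setminus F)-\xi(E\cap F)$, so that
$$\xi(C)-\xi(F)=\sum_{T\ni C}\xi^*(E_T).\tag{1}$$

Regard $\zeta$ as a vector indexed by the atoms $A$ of the field generated by $\mathcal D$ and $f$. A **move** is a vector with entries in $\{0,\operatorname{sgn}\zeta(A)\}$ that gives every $C\in\mathcal D$ the same total. Its size is its number of non-zero entries. We express $\zeta$ as a positive combination of moves.

Atoms of empty type give moves of size one. Within any other $E_T$, cancel contributions $\zeta^*(A)$ of opposite signs against each other, using moves of size two. The remaining contributions have a common sign and sum to $\zeta^*(E_T)$.

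For non-empty $T$, let $I_T$ be the closed interval running from $\sum_{T'\supsetneq T}\zeta^*(E_{T'})$ to $\sum_{T'\supset T}\zeta^*(E_{T'})$. Divide it among the atoms of $E_T$ according to their remaining contributions. For real $t$, let $\xi_t$ have entry $\operatorname{sgn}\zeta(A)$ when the subinterval of $A$ contains $t$, and zero otherwise. Then $\int\xi_t\,dt$ is what remains of $\zeta$.

For $C\in\mathcal D$, the types containing $C$ form a chain. By (1), their intervals form a path from $0$ back to $0$. Almost every level is crossed equally often in the two directions. So for almost every $t$, $\xi_t$ is a move, and its size is
$$N_{\mathcal D}(t)=\#\{T\neq\varnothing:t\in I_T\}.$$
Note that $\int N_{\mathcal D}\,dt\le2$.

*Step 2: large moves have little weight.* When $\mathcal D$ is enlarged, the types refining a non-empty $T$ intersect one another, so they form a chain. The other new types containing a member of this chain are exactly the refinements of the types $T'\supsetneq T$. Thus the intervals of the chain form a path between the endpoints of $I_T$. It follows that $N_{\mathcal D}$ increases with $\mathcal D$.

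Given $\eta>0$, choose $\mathcal D_0$ with $\int N_{\mathcal D_0}\,dt$ within $\eta$ of its supremum, and put $M=2+2\max N_{\mathcal D_0}$. For $\mathcal D\supset\mathcal D_0$,
$$\int_{\{N_{\mathcal D}>M\}}N_{\mathcal D}\,dt\le2\int(N_{\mathcal D}-N_{\mathcal D_0})\,dt\le2\eta.$$

*Step 3: the limit.* For each integer vector $y$ with $\|y\|_1\le M$, add up the weighted moves of size at most $M$ whose $V$-image is $y$. Spread the result within each atom in proportion to $\bar\nu$. This gives a signed measure $\xi_{\mathcal D,y}$ that is bounded by $\bar\nu$, is constant on $\mathcal D$, and has $V(\xi_{\mathcal D,y})\in\mathbb Ry$. By Step 2,
$$\Big\|V(\zeta)-\sum_yV(\xi_{\mathcal D,y})\Big\|_1\le2\eta.$$
There are finitely many $y$. Take a joint setwise cluster point $(\xi_y)$ as $\mathcal D$ increases. Each $\xi_y$ belongs to $\mathcal N$ and has $V(\xi_y)\in\mathbb Ry$, so $V(\xi_y)\in\mathcal L$. Thus $V(\zeta)$ is within $2\eta$ of $\mathcal L$, and $\eta$ was arbitrary. □

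**Proof of Lemma 3.** We use two published facts.

- If a class has dimension at most $d$, its dual class, obtained by exchanging the roles of points and sets, has dimension at most $D=2^{d+1}-1$ [2].
- Under any probability, a class of dimension at most $D$ has at most $e(D+1)(2e/r)^D$ members whose pairwise symmetric differences have probability greater than $r$, for $0<r\le1$ [12].

Let $N$ be this last bound at $r=\epsilon\delta/3$. Since $D+1\le e^D$ and $6e^2<45$, we have $6N/\epsilon\le(45/(\epsilon\delta))^{D+1}$.

*Certificates.* The function $g_v=v\circ f+2\delta$ has positive integral against every $\nu\in\Pi_\epsilon$. By compactness, there is a finite $\mathcal C_0\subset\mathcal C$ for which this remains true on $\Pi_\epsilon(\mathcal C_0,\mu)$, for all values of $v$. Linear programming duality on the atoms generated by $\mathcal C_0$ and $f$ gives
$$g_v=s_v+\sum_{C\in\mathcal C_0,\,\pm}\gamma_{v,C,\pm}\big(\epsilon\pm(1_C-\mu(C))\big),\qquad s_v\ge0,\quad\gamma_{v,C,\pm}\ge0.\tag{2}$$
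Integrating against $\mu$ gives $\sum_{C,\pm}\gamma_{v,C,\pm}\le3/\epsilon$. Hence $s_v\le3+3/\epsilon\le6/\epsilon$.

For each value of $q$, choose $\nu_q\in\Pi_\epsilon$ with $f(\nu_q)$ within $\delta$ of $q$. Then $|\int g_v\,d\nu_q-v\cdot q|\le4\delta$. We integrate (2) against $\nu_q$ and approximate its two parts.

*Merging states.* Put
$$\rho(\omega,\omega')=\mathbb E_v\sum_{C,\pm}\gamma_{v,C,\pm}|1_C(\omega)-1_C(\omega')|.$$
This is a symmetric difference distance for the dual class, under a measure of mass at most $3/\epsilon$. So each non-empty set $\{f=w\}$ has a $\delta$-net with at most $N$ points. We obtain a measurable partition of $X$ into at most $kN$ cells $X_i$, with centers $\omega_i$. For $\omega\in X_i$, (2) gives $\mathbb E_v|s_v(\omega)-s_v(\omega_i)|\le\delta$. Since $q$ and $v$ are independent,
$$\mathbb E\Big|\int s_v\,d\nu_q-\sum_i\nu_q(X_i)s_v(\omega_i)\Big|\le\delta.$$

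*Merging events.* Choose an $r$-net of $\mathcal C_0$, with at most $N$ members, for the probability $\frac12(\mu+\mathbb E\nu_q)$. Let $C'$ be the representative of $C$. Then
$$\mathbb E_q|(\nu_q-\mu)(C)-(\nu_q-\mu)(C')|\le2r.$$
By independence, replacing each $C$ by $C'$ in the integrated sum costs at most $(3/\epsilon)2r=2\delta$ on average. After collecting terms, at most $2N$ products remain. Each has first factor $\frac12(\epsilon\pm(\nu_q-\mu)(C'))\in[0,1]$. Its second factor is twice a sum of multipliers, so it lies in $[0,6/\epsilon]$.

The total error is at most $7\delta$, and $R\le(k+2)N$. □

**Proof of Lemma 4.** Put $\Phi=\sum_i\alpha_i\beta_i$, $T=(RB)^{2/b}\ge1$, and $h=2(J\eta)^{1/3}$. If $h>1$, the claim is immediate, so assume $h\le1$. The variable $L$ has density $1/J$ on $[-1,1]$, and $|L|\le J-1$. Therefore
$$\mathbb E\Phi\le J^2-3,\qquad\mathbb E[\Phi\,1_{|L|\le h}]\le\frac{2h^3}{3J}+\eta\le\frac{h^3}J.\tag{3}$$

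Let $\psi(t)=(1-t^2/h^2)^2$ on $[-h,h]$, and zero elsewhere. Then $|\psi''|\le8/h^2$ almost everywhere, and $\int t^2\psi''\,dt=2\int\psi\,dt=32h/15$. Thus
$$\mathbb E[\Phi\,\psi''(L)]\ge\frac{32h}{15J}-\frac{8\eta}{h^2}\ge\frac hJ.\tag{4}$$
We now bound the left side from above.

*A convolution.* Split $x=(x^1,x^2)$ and $y=(y^1,y^2)$ into halves. Condition on $(x^1,y^2,z)$. (Conditioning on a part of each input is a standard device in communication complexity, as in [16].) Let $a_i$ be the distribution of $x^2\cdot y^2$ weighted by $\alpha_i$. Let $c_i$ be the distribution of $x^1\cdot y^1-z$ weighted by $\beta_i$.

The first depends only on the remaining variable $x^2$, and the second only on $y^1$. So the conditional distribution of $L$, weighted by $\alpha_i\beta_i$, is $a_i*c_i$. The total masses satisfy $\|a_i\|_1\le1$ and $\|c_i\|_1\le B$, and $\sum_i\mathbb E[\|a_i\|_1\|c_i\|_1]=\mathbb E\Phi$.

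*Smoothness.* The Fourier transform of $a_i$ is
$$\widehat a_i(\xi)=\int_{[0,1]^b}\alpha_i(x^1,x^2)\exp(-2\pi\mathrm i\,\xi\,x^2\cdot y^2)\,dx^2.$$
Average over $y^2$, enlarge its domain to $\mathbb R^b$, and apply Plancherel's theorem. This gives $\mathbb E|\widehat a_i(\xi)|^2\le|\xi|^{-b}$. Averaging over $x^1$ similarly gives $\mathbb E|\widehat c_i(\xi)|^2\le B^2|\xi|^{-b}$.

Put $A_i=4\pi^2\int\xi^2|\widehat a_i|\,d\xi$ and $C_i=4\pi^2\int\xi^2|\widehat c_i|\,d\xi$. The part of the first integral over $|\xi|\le T$ is at most $T^3\|a_i\|_1$. By Minkowski's inequality and $b\ge10$, the remaining part has $L^2$ norm at most
$$\int_{|\xi|>T}|\xi|^{2-b/2}\,d\xi\le T^{3-b/2}.$$
The corresponding bounds for $c_i$ are $T^3\|c_i\|_1$ and $BT^{3-b/2}$. Multiplying out and using Cauchy–Schwarz and (3),
$$\sum_i\mathbb E[A_iC_i]\le16\pi^4T^6\big(\mathbb E\Phi+3RB\,T^{-b/2}\big)\le16\pi^4T^6J^2.\tag{5}$$
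In particular, $a_i$ and $c_i$ almost surely have compactly supported $C^2$ densities, with $|a_i''|\le A_i$ and $|c_i''|\le C_i$.

*Positivity.* We have $0\le a_i(s+t)\le a_i(s)+ta_i'(s)+A_it^2/2$ for all $t$. Hence $|a_i'|^2\le2A_ia_i$, which is Glaeser's inequality. The same holds for $c_i$. Since $a_i$ is supported in $[0,b]$,
$$|(a_i*c_i)''|=|a_i'*c_i'|\le2\sqrt{b\,A_iC_i\,(a_i*c_i)}.$$
Integrate by parts twice. Then apply Cauchy–Schwarz over $t\in[-h,h]$, over $i$, and over the conditioning variables. By (3) and (5),
$$\begin{aligned}\mathbb E[\Phi\,\psi''(L)]&=\sum_i\mathbb E\int\psi\,(a_i*c_i)''\,dt\\&\le2\Big(2bh\cdot\sum_i\mathbb E[A_iC_i]\cdot\mathbb E[\Phi\,1_{|L|\le h}]\Big)^{1/2}\le8\pi^2JT^3h^2.\end{aligned}$$
Comparison with (4) gives $h\ge(80J^2T^3)^{-1}$. Since $\eta=h^3/(8J)$, the claim follows. □

**Proof of Theorem 3.** We prove a more general bound for later use. Let $|\mathbb W|=k$, $0<\kappa\le1$, and $b\ge72\cdot2^d$. Say that $K$ **contains a $(b,\kappa)$-square** if there are continuous maps $x\mapsto q_x\in K$ and $(y,z)\mapsto v_{y,z}\in[-1,1]^{\mathbb W}$, on the domains of Lemma 4, such that each $v_{y,z}$ is nonnegative on $K$ and $v_{y,z}\cdot q_x=\kappa L^2$. We claim that then
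$$\operatorname{err}_d(\epsilon,K)\ge c_1^2\,\epsilon^{72\cdot2^d/b},\qquad c_1=\frac{\kappa}{56\cdot160^3J^7}\Big(\frac\kappa{k+2}\Big)^{18/b}.\tag{6}$$

Take any model of dimension at most $d$, and any $\delta\le1$ exceeding $H(f(\Pi_\epsilon),K)$. If there is no such $\delta$, the model already satisfies the bound. Replace the two maps by step functions, taking values in their ranges, so that $|v\cdot q-\kappa L^2|\le\delta$ everywhere.

Apply Lemma 3 and divide by $\kappa$. The hypotheses of Lemma 4 then hold with $\eta=8\delta/\kappa$ and $B=6/(\epsilon\kappa)$. With $\tau=36\cdot2^d/b\le\frac12$, we obtain
$$\frac{8\delta}\kappa\ge160^{-3}J^{-7}\Big(\frac\kappa{k+2}\Big)^{18/b}\Big(\frac{\epsilon\delta}{45}\Big)^\tau.$$
Since $45^\tau\le7$, this gives $\delta^{1/2}\ge\delta^{1-\tau}\ge c_1\epsilon^\tau$, proving (6).

For the urn, take $b=\lfloor(m-1)/2\rfloor$. Then $b\ge0.48m\ge72\cdot2^d$ and $m\le J\le m+1$. Let $\theta_x$ put mass $x_i/(2b)$ on each color $i\le2b$, and the remaining mass on color $2b+1$. Let $t_i=2by_i-z$ for $i\le2b$, and $t_i=-z$ otherwise. Then $|t_i|\le J$ and $t\cdot\theta_x=L$.

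Put $q_x=\theta_x\otimes\theta_x$ and $v_{y,z}(i,j)=t_it_j/J^2$. For every $\theta$,
$$v_{y,z}\cdot(\theta\otimes\theta)=(t\cdot\theta)^2/J^2\ge0.$$
So $U_m$ contains a $(b,J^{-2})$-square. The last factor of $c_1$ is at least $(2J^4)^{-18/b}$, which is bounded away from zero. Finally $72/b\le150/m$, so (6) gives the theorem. □

**Proof of Corollary 3.1.** The upper bound follows from $2^d\le2kd$ in Proposition B. For the lower bound, place $U_m$ on $m^2$ of the consequences, where $m=\lfloor\sqrt k\rfloor$. If $150\cdot2^d<m$, then (6) shows that the error is not $O(\epsilon)$. Hence $2^{d(k)}\ge m/150\ge\sqrt k/300$. □

**Proof of Corollary 3.2.** The function $\operatorname{err}_d(\epsilon,\cdot)$ is $1$-Lipschitz. Let $\phi(\epsilon)$ be the rate in question. For integers $M$ and $d$, the family
$$\mathcal E_{M,d}=\{K:\operatorname{err}_d(\epsilon,K)\le M\phi(\epsilon)\text{ for all }0<\epsilon\le1/e\}$$
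is therefore closed. It suffices to show that its complement is dense.

*Finite $\mathbb W$.* Put $m=\lfloor\sqrt{k-1}\rfloor$. Start with a polytope $K_0$ in the relative interior of the simplex; such polytopes are dense. Choose an affine function $h$ that is positive on $K_0$ and vanishes at a relative interior point $q_0$ close to $K_0$. Its zero set in the simplex has dimension $k-2\ge m^2-1$. So it contains an injective affine copy $U$ of $U_m$ arbitrarily close to $q_0$.

Put $K=\operatorname{conv}(K_0\cup U)$. Transfer the functions $v_{y,z}$ to $U$, and extend them affinely to the simplex, continuously in $(y,z)$. Add a fixed large multiple of $h$ to make them nonnegative on $K_0$, and rescale. Thus $K$ contains a $(b,\kappa)$-square with $b=\lfloor(m-1)/2\rfloor$ and some $\kappa>0$. The exponent in (6) is less than one, so $K\notin\mathcal E_{M,d}$.

*The unit interval.* Start with a polytope $K_0$ whose vertices have finite supports; these are again dense. Fix $q_0\in K_0$ and a small $t>0$. Fix an interval of length $r>0$ at distance at least $r$ from the supports. Given $\epsilon$, put $m=150\cdot2^d\lceil\log(1/\epsilon)\rceil$, and place $U_m$ on $m^2$ equally spaced points spanning the interval. The set
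$$K=\operatorname{conv}\big(K_0\cup((1-t)q_0+tU_m)\big)$$
is within $t$ of $K_0$.

Put $\rho=r/(2m^2)$. Let $g$ send each point at distance less than $\rho$ from a grid point to that grid point, and all other points to a symbol $*$. Then $g$ is constant on the open $\rho$-ball around every support point of every $q\in K$.

For any act $f$ and any $\nu$, the distribution of $(f,g\circ f)$ is carried by the closure of the graph of $g$. Couple its first coordinate optimally with $q\in K$. Markov's inequality shows that the total variation distance from $(g\circ f)(\nu)$ to $g(q)$ is at most $1/\rho$ times the Kantorovich distance from $f(\nu)$ to $q$. Hence
$$\operatorname{err}_d(\epsilon,K)\ge\rho\,\operatorname{err}_d(\epsilon,g(K)).$$

Setting $v_{y,z}(*)=0$ shows that $g(K)$ contains a $(b,tJ^{-2})$-square, with $b=\lfloor(m-1)/2\rfloor$. Also $\epsilon^{150\cdot2^d/m}\ge1/e$. So (6) gives $\operatorname{err}_d(\epsilon,K)\ge c'm^{-20}$, where $c'>0$ depends only on $t$ and $r$. For small $\epsilon$, this exceeds $M(\log(1/\epsilon))^{-21}$, and $K\notin\mathcal E_{M,d}$. □
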